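# Nearly Optimal Newtonian Property: The Complexity of Excluding an Unknown Linear Background in Smooth Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The work studies the minimization of a strongly convex function of $n$ variables with a Lipschitz gradient whose condition number is at most $\kappa$ in some unknown linear coordinate system. Let $n\ge16$, let $\kappa$ exceed an absolute constant, and let $J=\ln(1/\varepsilon)\ge1$. It is proved that the minimax number of oracle calls needed by deterministic second-order methods to reach relative accuracy $\varepsilon$ is

$$J\cdot\min\Big\{\kappa,\ n,\ \sqrt{\kappa(1+n/J)}\Big\},$$

up to factors polylogarithmic in $\kappa$. For deterministic gradient methods, $n$ must be added to this expression. When $\kappa\le n$, the complexity passes through three regimes as the accuracy increases: $\kappa J$, $\sqrt{n\kappa J}$ and $\sqrt\kappa J$. The last two are attained, up to a factor $O(\ln\kappa)$, by a gradient method with rank-one corrections of the metric matrix. The displayed lower bound persists when derivatives of all orders are available. It also holds for randomized methods if $n\ge\kappa^{C}\ln(J+2)$, where $C$ is an absolute constant.

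**Keywords:** minimization; variable metric method; convergence rate; oracle complexity

**MSC:** 90C25; 90C53; 90C60

## 1. Introduction

The subject of this work is the unconstrained minimization of a strongly convex function $f(x)$, $x\in\mathbb R^n$, with a Lipschitz gradient. Part of the ill-conditioning of such a function can be removed by a linear change of variables. Tovbis, Krutikov and Kazakovtsev [1] call this part the *linear background*. What remains is the irreducible condition number $\kappa$, the ratio of the Lipschitz constant to the strong convexity constant in the best coordinate system. A method has the *Newtonian property* if its convergence rate is governed by $\kappa$ although that system is unknown.

Write $J=\ln(1/\varepsilon)$, where $\varepsilon$ is the relative accuracy in the function. In [1], Newton's method was shown to need $O(\kappa^2J)$ iterations, and this estimate was adopted as a standard. The same work obtained $O(n\kappa^2J)$ iterations, plus a cost depending on the background, for a rank-two relaxation subgradient method descended from Shor's space dilation methods [2]. These results raise two questions. What is the best possible standard? How much is lost by using gradients instead of second derivatives?

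For quasi-Newton methods, a rate $1-c\kappa^{-3}$ was found in [3]. The results of [4,5] for BFGS, combined with its invariance, give $1-c\kappa^{-3/2}$ for exact line search and $1-c\kappa^{-1}$ for Armijo–Wolfe search, after a period of adjustment. Methods that compete with gradient descent under the best preconditioner were developed in [6,7]. The improvement over Nesterov's method obtained in [8] relies on a Lipschitz Hessian. Newton's method for stable Hessians was studied in [9], and its acceleration in [10] corresponds to $O(\kappa J)$ calls in our setting.

When the best coordinates are known, the gradient complexity is $\min\{n,\sqrt\kappa\}J$ up to logarithmic factors [11,12]. Sharp bounds in all dimensions were recently given in [13]. Lower bounds for higher derivatives in a known metric appear in [14,15]. These bounds do not measure the cost of not knowing the metric.

In this work, both questions are answered for deterministic methods, up to powers of $\ln\kappa$, for all $n\ge16$, $J\ge1$ and $\kappa$ above an absolute constant. For $\kappa\le n$, the answer is as follows.

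| Accuracy | Gradients | Hessians, or all derivatives |
|---|---|---|
| $J\le n/\kappa$ | $n$ | $\kappa J$ |
| $n/\kappa\le J\le n$ | $\sqrt{n\kappa J}$ | $\sqrt{n\kappa J}$ |
| $J\ge n$ | $\sqrt\kappa J$ | $\sqrt\kappa J$ |

Thus, after about $n$ calls, second derivatives give at most a polylogarithmic advantage. The middle regime shows that the background cannot be removed by a preliminary stage of about $n$ calls, as it can for quadratic functions. For example, when $J=n/\sqrt\kappa$, a method that knows the best coordinates needs $O(n)$ calls, while one that does not needs about $n\kappa^{1/4}$. To our knowledge, both bounds in this regime are new.

Our method borrows from [1] the pairing of a dilation along a gradient difference with a contraction along a combination of gradients. The convergence proof in [1] discards the decrease in trace caused by the contraction. Here, that decrease pays for the slow cycles of an accelerated method. The analysis uses Nesterov's estimate sequences [12] and the potential of Byrd and Nocedal [16]. The lower bound starts from the classical chain functions and the nesting of hard problems [11,12]. Its main new step is to show that many chains, each of condition number much larger than $\kappa$, can share one metric in which the condition number is $\kappa$.

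Section 2 states the main theorem. The method is described in Section 3, and its convergence rate is estimated in Section 4. Section 5 constructs the elements of the hard functions, and Section 6 assembles them into the lower bound. Section 7 contains conclusions.

## 2. Complexity of Minimization under Conditions of an Unknown Linear Background

Denote $\|x\|_A^2=\langle Ax,x\rangle$. The letters $c$ and $C$ stand for positive absolute constants that may change between occurrences. Let $\mathcal F(A,B)$ be the class of functions $f$ for which both $f-\frac12\|x\|_A^2$ and $\frac12\|x\|_B^2-f$ are convex. Membership can be checked locally. For $f\in C^2$, it means $A\preceq\nabla^2f\preceq B$.

**Condition 1.** *There is a matrix $M\succ0$, unknown to the method, such that $f\in\mathcal F(M,\kappa M)$.*

No bound on $M$ is assumed. In the notation of [1], $M=\rho_VV^TV$ and $\kappa=L_V/\rho_V$. Throughout, $\kappa\ge2$ and $J=\ln(1/\varepsilon)\ge1$. The minimum point is $x^*$, and $f^*=f(x^*)$.

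Let $f\in\mathcal F(A,B)$ with $A\succ0$. Put $s=x'-x$, $y=\nabla f(x')-\nabla f(x)$ and $\beta=f(x')-f(x)-\langle\nabla f(x),s\rangle$. We use the standard inequalities [12]

$$\tfrac12\|s\|_A^2\le\beta\le\tfrac12\|s\|_B^2,\qquad \tfrac12\|y\|_{B^{-1}}^2\le\beta, \tag{1}$$

$$\max\{\beta,\ \|s\|_A^2,\ \|y\|_{B^{-1}}^2\}\le\langle y,s\rangle. \tag{2}$$

A method receives a point $x_0$, makes oracle calls and returns a point $\hat x$. Its rules are measurable, and arithmetic is exact. It has accuracy $\varepsilon$ if

$$f(\hat x)-f^*\le\varepsilon\,(f(x_0)-f^*)$$

for every $x_0$ and every admissible $f$. For a randomized method, the left side is replaced by its expectation.

Denote by $N_1$ the least worst-case number of calls of a deterministic method of accuracy $\varepsilon$ under Condition 1, when a call returns the value and the gradient. Define $N_2$ likewise for $f\in C^2$, with the Hessian also returned, and $N_\infty$ for $f\in C^\infty$, with all derivatives returned. Then $N_\infty\le N_2\le N_1$. Put

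$$T_*=\min\Big\{\kappa,\ n,\ \sqrt{\kappa(1+n/J)}\Big\},\qquad N_*=JT_*.$$

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for all $n\ge16$, $\kappa\ge\kappa_0$ and $J\ge1$,*

$$\frac{cN_*}{\ln^5\kappa}\le N_\infty\le N_2\le CN_*\ln\kappa, \tag{3}$$

$$\frac{c\,(n+N_*)}{\ln^5\kappa}\le N_1\le C(n+N_*)\ln\kappa. \tag{4}$$

*If $n\ge\kappa^C\ln(J+2)$, the lower bound in (3) also holds for randomized methods that use all derivatives.*

The upper bounds are proved in Section 4 and the lower bounds in Section 6.

## 3. Accelerated Minimization Method with Correction of the Metric Matrix

The method maintains a matrix $B\succ0$ and its inverse $H$. The initial matrix is built from gradient differences along directions satisfying a one-sided conjugacy condition.

**Algorithm 1.** Construction of the initial matrix

1. For $i=1,\dots,n$, choose $s_i\ne0$ orthogonal to $y_1,\dots,y_{i-1}$ and compute $y_i=\nabla f(x_0+s_i)-\nabla f(x_0)$.
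2. Return $B_0=4\sum_{i=1}^n y_iy_i^T/\langle y_i,s_i\rangle$.

Minimization proceeds in cycles. Cycle $j$ consists of $T_j$ accepted steps, and the choice of $T_j$ is given in Theorem 3.

**Algorithm 2.** Accelerated method with dilation and contraction

1. Set $B=B_0$ and $j=1$.
2. Choose $T_j\ge1$. Set $t=0$, $u=x_{j-1}$ and $p=0$.
3. Compute
$$v=\frac t{t+2}\,u+\frac2{t+2}\,(x_{j-1}-Hp),\qquad g=\nabla f(v),\qquad s=-Hg.$$
4. If $f(v+s)>f(v)-\frac12\|g\|_H^2$, put $y=\nabla f(v+s)-g$, perform the *dilation*
$$B\leftarrow B+\frac{2yy^T}{\langle y,s\rangle},$$
and go to Step 3.
5. Accept the step: set $u=v+s$ and $p\leftarrow p+\frac{t+1}2g$, and increase $t$ by one. If $t<T_j$, go to Step 3.
6. Set $x_j=u$. If $p=0$, stop. Otherwise perform the *contraction*
$$B\leftarrow B-\frac{pp^T}{2\|p\|_H^2},$$
increase $j$ by one, and go to Step 2.

A contraction preserves positive definiteness and halves $\det B$. Algorithm 1 takes $n+1$ calls and $O(n^3)$ operations, including inversion. Each pass through Steps 3–6 takes two calls and $O(n^2)$ operations, since $H$ changes by rank-one terms.

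## 4. On the Convergence Rate of the Method

Let $f$ satisfy Condition 1. Put $U=4\kappa M$ and introduce the potential [16]

$$\Psi(B)=\operatorname{tr}(U^{-1}B)-\ln\det(U^{-1}B)-n\ge0.$$

Its initial value is bounded independently of the background.

**Lemma 1.** *We have $\operatorname{tr}(U^{-1}B_0)\le n$ and $\det(U^{-1}B_0)\ge\kappa^{-n}$. Hence $B_0\succ0$ and $\Psi(B_0)\le n\ln\kappa$.*

**Proof of Lemma 1.** By (2), each term of $B_0$ contributes at most one to the trace. Let $Y$ and $Z$ have columns $y_i/\sqrt{\langle y_i,s_i\rangle}$ and $s_i/\sqrt{\langle y_i,s_i\rangle}$. The matrix $Y^TZ$ is triangular with unit diagonal, so

$$\det(U^{-1}B_0)=\frac{(\det Y)^2}{\det(\kappa M)}=\frac{\kappa^{-n}}{\det(Z^TMZ)}.$$

The diagonal entries of $Z^TMZ$ are at most one by (2). Hadamard's inequality completes the proof. □

Denote $\Delta_j=f(x_j)-f^*$ and $\delta_j=f(x_{j-1})-f(x_j)$. The next lemma shows that a cycle with little progress finds a direction in which $B$ is too large.

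**Lemma 2.** *If $p=0$ at the end of cycle $j$, then $x_j=x^*$. Otherwise $\delta_j>0$ and, before the contraction,*

$$\frac{\|p\|_{M^{-1}}^2}{\|p\|_H^2}\ge\frac{T_j^2\Delta_j}{16\,\delta_j}. \tag{5}$$

**Proof of Lemma 2.** Put $x=x_{j-1}$, $a_t=(t+1)/2$ and $\alpha_t=t(t+1)/4$. Let $l_t$ be the sum of the tangent functions $f(v)+\langle g,\cdot-v\rangle$ of the first $t$ accepted steps, with weights $a_0,\dots,a_{t-1}$. Then $l_t\le\alpha_tf$ and $\nabla l_t=p$. We claim that

$$\alpha_tf(u)\le l_t(x)-\tfrac12\|p\|_H^2. \tag{6}$$

This is true for $t=0$. A dilation preserves it because it decreases $H$. At an accepted step, put $z=x-Hp$. By (6) and convexity,

$$\begin{aligned}
l_{t+1}(x)-\tfrac12\|p+a_tg\|_H^2
&\ge\alpha_tf(u)+a_t\big[f(v)+\langle g,z-v\rangle\big]-\tfrac12a_t^2\|g\|_H^2\\
&\ge\alpha_{t+1}\big[f(v)-\tfrac12\|g\|_H^2\big]\ge\alpha_{t+1}f(v+s).
\end{aligned}$$

Here we used $\alpha_t(u-v)+a_t(z-v)=0$ and $a_t^2\le\alpha_{t+1}$. This proves (6).

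At the end of the cycle, write $\alpha=\alpha_{T_j}$ and $\theta=\|p\|_H^2/(2\alpha)$. Applying $l_{T_j}\le\alpha f$ at $x$ and at $x^*$, we obtain from (6)

$$\theta\le\delta_j,\qquad \langle p,x-x^*\rangle\ge\alpha(\Delta_j+\theta).$$

If $p=0$, then $\Delta_j=0$. Otherwise $\theta>0$, and $\|x-x^*\|_M^2\le2\Delta_{j-1}$ gives

$$\frac{\|p\|_{M^{-1}}^2}{\|p\|_H^2}\ge\frac{\alpha(\Delta_j+\theta)^2}{4\theta\Delta_{j-1}}\ge\frac{\alpha}{4\Delta_{j-1}}\Big(\frac{\Delta_j^2}{\delta_j}+\Delta_j\Big)=\frac{\alpha\Delta_j}{4\delta_j}.$$

It remains to use $\alpha\ge T_j^2/4$. □

From now on, assume that the method has not stopped at $x^*$. An earlier stop only reduces the counts below.

**Theorem 2.** *Under Condition 1, every cycle of Algorithm 2 is finite. If $D_m$ is the number of dilations in the first $m$ cycles, then*

$$\frac{D_m}6+\frac1{128\kappa}\sum_{j=1}^m\frac{T_j^2\Delta_j}{\delta_j}\le n\ln\kappa+m. \tag{7}$$

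**Proof of Theorem 2.** At a dilation, the test in Step 4 and (2) give $\langle y,s\rangle>\frac12\|s\|_B^2$. The determinant is therefore multiplied by

$$1+\frac{2\|y\|_H^2}{\langle y,s\rangle}\ge1+\frac{2\langle y,s\rangle}{\|s\|_B^2}>2.$$

By (2), $\operatorname{tr}(U^{-1}B)$ increases by at most $1/2$. Thus $\Psi$ decreases by at least $\ln2-1/2>1/6$.

A contraction increases $-\ln\det B$ by $\ln2<1$. By (5), it decreases the trace by

$$\frac{\|p\|_{U^{-1}}^2}{2\|p\|_H^2}\ge\frac{T_j^2\Delta_j}{128\kappa\,\delta_j}.$$

Both assertions follow from $\Psi\ge0$ and Lemma 1. □

**Theorem 3.** *Let $f$ satisfy Condition 1.*

*(1) Put $m=\lceil\log_2(1/\varepsilon)\rceil$ and $T_j=\big\lceil\sqrt{128\kappa(1+n\ln\kappa/m)}\,\big\rceil$. Then $\Delta_m\le\varepsilon\Delta_0$, and the number of calls made by Algorithms 1 and 2 is at most*

$$C\Big(n\ln\kappa+\sqrt{\kappa J(J+n\ln\kappa)}\Big). \tag{8}$$

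*(2) With the parameter-free choice*

$$T_1=1,\qquad T_{j+1}=\big\lceil(2^{j-1}\delta_j/\delta_1)^{1/8}\big\rceil,$$

*accuracy $\varepsilon$ is reached within the bound (8) with $J$ replaced by $\ln(n\kappa/\varepsilon)$.*

**Proof of Theorem 3.** The number of calls is at most $n+1+2D_m+2\sum_{j\le m}T_j$, and $D_m$ is bounded by (7).

(1) By (7), the mean of the numbers $\Delta_j/\delta_j$ is at most one. The function $\ln(1+1/r)$ is convex and decreasing, so

$$\ln\frac{\Delta_0}{\Delta_m}=\sum_{j=1}^m\ln\Big(1+\frac{\delta_j}{\Delta_j}\Big)\ge m\ln2.$$

Substituting $T_j$ in the number of calls gives (8).

(2) Fix $m$ and put $R_j=T_j^2\Delta_j/\delta_j$ and $Z=128\kappa(n\ln\kappa+m)$, so that $\sum_{j\le m}R_j\le Z$. Define

$$\theta_0=1,\qquad\theta_j=(2^{j-1}\delta_j/\delta_1)^{1/4},\qquad\xi_j=\theta_j^2/\theta_{j-1}.$$

Then $T_j=\lceil\sqrt{\theta_{j-1}}\rceil$. From $\delta_{j+1}\le\Delta_j\le R_j\delta_j/\theta_{j-1}$ we get $\xi_{j+1}^2\le2R_j\xi_j$. The inequality between arithmetic and geometric means yields

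$$\xi_{j+1}\le R_j+\tfrac12\xi_j,\qquad\theta_j\le\tfrac12(\xi_j+\theta_{j-1}).$$

Since $\xi_1=1$, summation gives $\sum_{j=1}^m\xi_j\le2Z+2$ and $\sum_{j=0}^m\theta_j\le2Z+4\le3Z$. Consequently,

$$\sum_{j=1}^mT_j\le m+\sqrt{3mZ},\qquad\Delta_m\le R_m\delta_m\le2^{1-m}Z(3Z)^4\Delta_0.$$

Take $m=\lceil C\ln(n\kappa/\varepsilon)\rceil$. □

The other two terms in $T_*$ come from known techniques: acceleration in a fixed Hessian metric, as in [10], and the center of gravity method [11].

**Theorem 4.** *We have $N_2\le C\kappa J$ and $N_1\le Cn\ln(n\kappa/\varepsilon)$.*

**Proof of Theorem 4.** For the first bound, run Algorithm 2 without contractions from $B=\kappa\nabla^2f(x_0)$. Then $\kappa M\preceq B\preceq\kappa^2M$, and no dilation occurs by (1). The left side of (5) is at most $\kappa^2$, so each cycle of length $\lceil4\kappa\rceil$ at least halves the error.

For the second bound, run Algorithms 1 and 2 until the first accepted step. At that step $g=\nabla f(x_0)$ and $\|g\|_H^2\le2\Delta_0$. By the proof of Theorem 2, at most $6n\ln\kappa$ dilations have occurred. Together with Lemma 1, this gives

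$$\det B\ge\det(4M),\qquad B\preceq bM,\qquad b=4\kappa n(1+3\ln\kappa).$$

If $f(x)\le f(x_0)$, then $\|x-x_0\|_M\le2\|g\|_{M^{-1}}$ by (1). Hence $x$ lies in the known ellipsoid $\|x-x_0\|_B\le2b\|g\|_H$, whose volume is at most that of an $M$-ball of radius $b\sqrt{2\Delta_0}$. The points of accuracy $\varepsilon$ contain an $M$-ball of radius $\sqrt{2\varepsilon\Delta_0/\kappa}$.

Apply the center of gravity method to the ellipsoid. A cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume [17]. No point of accuracy $\varepsilon$ is cut off before one is queried. Thus $Cn\ln(b^2\kappa/\varepsilon)$ calls suffice. □

**Proof of Theorem 1 (upper bounds).** If $T_*=\kappa$, Theorem 4 gives (3). In this case $\kappa J\le2n$, so (8) is at most $Cn\ln\kappa$, which gives (4).

If $T_*=n$, then $n\le\kappa$, and Theorem 4 gives $N_1\le CN_*\ln\kappa$.

In the remaining case $n\le\kappa J$, so $n\le N_*$, and (8) is at most $CN_*\ln\kappa$. □

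## 5. Construction of Functions with Unstable Second Derivatives

The hard function will be obtained from $\frac12\|x\|^2$ by successive modifications in nested balls. Each modification costs the method $\ell$ calls. In this section, one such modification is constructed.

Write $\varphi^{[r]}(x)=r^2\varphi(x/r)$. This rescaling preserves every class $\mathcal F(A,B)$. Let $\chi$ be a smooth radial function with a fixed profile, with values in $[0,1]$, equal to one for $\|x\|\le1/2$ and zero for $\|x\|\ge3/4$. If $\varphi$ is smooth, $\varphi(0)=0$ and $\|\nabla\varphi\|\le b$, the product rule gives, in any dimension,

$$\big\|\nabla^2[\chi(x/R)\varphi(x)]-\chi(x/R)\nabla^2\varphi(x)\big\|\le Cb/R. \tag{9}$$

**Lemma 3.** *Let $K\ge2$, and let $A,B$ be symmetric with eigenvalues in $[1/K,K]$. There is a function $\sigma_{A,B}\in C^\infty$ equal to $\frac12\|x\|_A^2$ for $\|x\|\le K^{-C}$ and to $\frac12\|x\|_B^2$ for $\|x\|\ge1$. At each point, its Hessian is at most $2(A+B)$ and dominates at least one of $A/2$ and $B/2$.*

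**Proof of Lemma 3.** Take an even smooth function $\psi$ with $\psi(t)=t^2/2$ for $|t|\le1$, $0\le\psi''\le1$ and $|\psi'|\le2$. The function $K\psi(\|x\|_A/\sqrt K)$ has gradient norm at most $2K$ and Hessian between $0$ and $A$. Let $\omega_A$ be its product with $\chi(x/R)$. For $R=CK^2$, (9) gives

$$-\frac I{2K}\preceq\nabla^2\omega_A\preceq A+\frac I{2K}.$$

Also, $\omega_A=\frac12\|x\|_A^2$ for $\|x\|\le1$ and $\omega_A=0$ for $\|x\|\ge R$. Put

$$\sigma_{A,B}=\tfrac12\|x\|_B^2+\omega_A^{[1/R]}-\omega_B^{[1/R^2]}.$$

For $\|x\|\ge1/R$, the last term vanishes and the Hessian is at least $B-I/(2K)$. For $\|x\|\le1/R$, the middle term equals $\frac12\|x\|_A^2$ and the Hessian is at least $A-I/(2K)$. In both regions it is at most $A+B+I/(2K)$. The two required identities hold for $\|x\|\le R^{-2}$ and for $\|x\|\ge1$. □

Fix a power of two $\ell\ge2$ and a number $\lambda\in[1,\ell]$, and put $k=\ell^2/\lambda$. Thus $\lambda\le\ell\le k\le\ell^2$. For $u\in\mathbb R^\ell$, define

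$$(\partial u)_i=u_i-u_{i+1}\quad(i<\ell),\qquad\Lambda=I+\lambda\,\partial^T\partial.$$

Define a $2\times2$ matrix $E$ and an $\ell\times\ell$ matrix $Q$ by

$$\|(a,b)\|_E^2=\lambda(a-b)^2+\frac{a^2+b^2}{2k},\qquad\|u\|_Q^2=\frac{u_1^2+u_\ell^2}2+\sum_{i<\ell}\|(u_i,u_{i+1})\|_E^2.$$

For a set $\Sigma$ of edges $(i,i+1)$, let $Q_\Sigma$ be obtained by replacing $E$ with $I/2$ on these edges. The empty set gives $Q$, the full set gives $I$, and always $Q_\Sigma\succeq I/k$. A dyadic decomposition, as in the Rademacher–Menshov inequality, shows that all the inverses have a common upper bound of small trace.

**Lemma 4.** *There are a number $\nu$ with $k\le\nu\le Ck\ln^2\ell$ and a matrix $G\succ0$ such that*

$$Q_\Sigma\succeq G^{-1}\ \text{ for all }\Sigma,\qquad\operatorname{tr}G\le\nu,\qquad G\preceq\nu\Lambda^{-1}. \tag{10}$$

**Proof of Lemma 4.** Let $P\subset\{1,\dots,\ell\}$ be a dyadic interval of length $d\ge2$. Denote by $\mathcal E_P$ the contribution to $\|u\|_{Q_\Sigma}^2$ of the edges inside $P$.

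If $i,i'\in P$ are not separated by an edge of $\Sigma$, then $(u_i-u_{i'})^2\le d\,\mathcal E_P/\lambda$. Otherwise, move from each of them toward the other until an edge of $\Sigma$ is met. At an endpoint $a$ of such an edge, $u_a^2\le2\mathcal E_P$. In either case,

$$(u_i-u_{i'})^2\le16(1+d/\lambda)\,\mathcal E_P.$$

Let $\eta_P$ be the Haar vector equal to $\pm d^{-1/2}$ on the two halves of $P$, and let $\eta_0$ be the constant unit vector. These vectors form an orthonormal basis, and

$$\langle\eta_P,u\rangle^2\le4d(1+d/\lambda)\,\mathcal E_P,\qquad\langle\eta_0,u\rangle^2\le k\|u\|_{Q_\Sigma}^2.$$

With $q=1+\log_2\ell$, put

$$G=q\Big[k\,\eta_0\eta_0^T+\sum_P4|P|(1+|P|/\lambda)\,\eta_P\eta_P^T\Big].$$

Intervals of equal length are disjoint, so $\|u\|_{G^{-1}}^2\le\|u\|_{Q_\Sigma}^2$. Each length $d$ contributes $4q\ell(1+d/\lambda)\le8qk$ to the trace. Hence $\operatorname{tr}G\le8q^2k$.

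The vector $\sqrt d\,\partial\eta_P$ has at most three nonzero entries, of modulus at most two. For fixed $d$, each coordinate belongs to at most two of these supports. Each length therefore contributes at most $Cq(\lambda+d)\le Cqk$ to $\lambda\|\partial G\partial^T\|$. It follows that

$$\|G^{1/2}\Lambda G^{1/2}\|\le\|G\|+\lambda\|\partial G\partial^T\|\le Cq^2k,$$

which is the last assertion of (10). □

A *frame* is an $n\times\ell$ matrix $W$ with orthonormal columns $w_1,\dots,w_\ell$. Denote

$$A_W=\tfrac18(I+WGW^T)^{-1},\qquad\Lambda_W=I-WW^T+W\Lambda W^T.$$

**Lemma 5.** *There is $r\in[\ell^{-C},1/4]$ such that each frame has a function $\Phi_W\in C^\infty\cap\mathcal F(2A_W,C\Lambda_W)$ and a point $z_W$ with the following properties.*

*(a) $\Phi_W=\frac12\|x\|^2$ for $\|x\|\ge1$, and $\Phi_W=\frac12\|x-z_W\|^2+\mathrm{const}$ for $\|x-z_W\|\le r$.*

*(b) $\|z_W\|\le1/4$ and $\langle w_\ell,z_W\rangle\ge3r$.*

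*(c) For each $t\le\ell$, there is a smooth function $\Phi^{(t)}$ determined by $w_1,\dots,w_t$. It coincides with $\Phi_W$ near $x$ whenever $\|x\|\ge1$, or $|\langle w_i,x\rangle|\le r$ for all $i\ge t$.*

**Proof of Lemma 5.** Define $u^*$ by $u_\ell^*=1$ and $(Qu^*)_i=0$ for $i\ge2$. The differences $d_i=u_{i-1}^*-u_i^*$ satisfy

$$0<d_\ell\le1,\qquad d_i=d_{i+1}+u_i^*/\ell^2\quad(1<i<\ell).$$

The quantity $u_{i-1}^*+\ell d_i$ is at most $2\ell$ for $i=\ell$. It grows by a factor of at most $1+2/\ell$ when $i$ decreases by one. Hence $1\le u_i^*\le15\ell$, and $\gamma=(Qu^*)_1$ satisfies $0<\gamma\le\ell^C$.

Join rescaled copies of $\sigma_{I/2,E}$ and $\sigma_{E,I/2}$ to obtain a smooth function $h$ on $\mathbb R^2$ that equals $\frac12\|\cdot\|_E^2$ for norms in $[1/2,30\ell]$. The difference $\tilde h=h-\frac14\|\cdot\|^2$ vanishes for norms below $\ell^{-C}$ and above $\ell^C$. Put

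$$\Theta(u)=-\gamma u_1+\sum_{i<\ell}\tilde h(u_i,u_{i+1})+\Big[\sigma_{I,Q}^{[1/2]}(u-u^*)-\tfrac12\|u-u^*\|_Q^2\Big] \tag{11}$$

and $\varphi(u)=\frac12\|u\|^2+\Theta(u)$.

For $\|u-u^*\|\ge1/2$, the bracket vanishes and

$$\varphi(u)=\tfrac14(u_1^2+u_\ell^2)+\sum_{i<\ell}h(u_i,u_{i+1})-\gamma u_1.$$

For $\|u-u^*\|\le1/2$, all pairs $(u_i,u_{i+1})$ have norms in $[1/2,30\ell]$, so $\varphi(u)=\sigma_{I,Q}^{[1/2]}(u-u^*)+\mathrm{const}$. By Lemma 3, at every point there is a set $\Sigma$ with

$$\tfrac12Q_\Sigma\preceq\nabla^2\varphi\preceq C\Lambda.$$

Moreover, $\Theta(0)=0$ and $\|\nabla\Theta\|\le\ell^C$. Indeed, each nonlinear term in (11), as a function of its own arguments, has support radius and Hessian bounded by $\ell^C$. For a sufficiently large $R=\ell^C$, define

$$\Phi_W(x)=\tfrac12\|x\|^2+\chi(x)\,\Theta^{[1/R]}(W^Tx),\qquad z_W=Wu^*/R.$$

By (9), $\nabla^2\Phi_W$ differs by at most $1/(4k)$ in norm from

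$$(1-\chi)I+\chi\,(I-WW^T+W\nabla^2\varphi\,W^T).$$

This matrix is at most $C\Lambda_W$ and dominates both $I/(2k)$ and $4A_W$. The error therefore removes at most half of it, which proves the Hessian bounds.

Choose $r\ge\ell^{-C}$ with $Rr\le1/3$, so that $\tilde h$ vanishes for norms at most $2Rr$ and $\sigma_{I,Q}^{[1/2]}=\frac12\|\cdot\|^2$ for norms at most $Rr$. Then $\Theta(u)=-\langle u^*,u\rangle+\mathrm{const}$ for $\|u-u^*\|\le Rr$, and (a) and (b) follow. For (c), define $\Phi^{(t)}$ by deleting from (11) the bracket and the terms with $i\ge t$. □

Put $r'=r/\nu$. A function $\Phi$ together with a finite set $Y$ will be called a *block* for $W$ if:

- $\Phi=\Phi_W$ for $\|x\|\ge2$ and for $\|x-z_W\|\le r'$;
- $\Phi-\frac12\|x\|_{A_W}^2$ is convex;
- $\|y\|_{\Lambda_W^{-1}}\le1$ for all $y\in Y$, and, for all $x$ and $s$,

$$\Phi(x+s)+\Phi(x-s)-2\Phi(x)\le C\ln\ell\,\Big(\|s\|^2+\max_{y\in Y}\langle y,s\rangle^2\Big). \tag{12}$$

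The function $\Phi_W$ is itself a block with $|Y|\le5^\ell$: take the image under $W\Lambda^{1/2}$ of a $1/2$-net of the unit sphere in $\mathbb R^\ell$. This suffices in high dimensions. To cover all dimensions, we reduce $|Y|$ while preserving the answers to $\ell$ calls. The extension formula in the next proof is that of Azagra, Le Gruyer and Mudarra [18].

**Lemma 6.** *For every set $X$ of at most $\ell$ points, there is a block for $W$ with $|Y|\le C\ell^2$ that has the same values and gradients as $\Phi_W$ on $X$.*

**Proof of Lemma 6.** Add $z=z_W$ to $X$, and put

$$\mathcal Z=X\cup\{\|x\|\ge2\}\cup\{\|x-z\|\le r'\},\qquad\Gamma=\Phi_W-\tfrac12\|x\|_{A_W}^2.$$

Then $\Gamma\in\mathcal F(A_W,C\Lambda_W)$. In the two regions of Lemma 5(a), its Hessian is $D=I-A_W$, and $I/2\preceq D\preceq I$. Let $l_a$ be the tangent function of $\Gamma$ at $a$. For $a,b\in\mathcal Z$, put $\beta=\Gamma(a)-l_b(a)$. We claim that

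$$\nabla\Gamma(b)-\nabla\Gamma(a)=e+v,\qquad\|v\|^2\le C\beta, \tag{13}$$

where $e$ belongs to a fixed list of at most $C\ell^2$ vectors. There are three cases.

*One of $a,b$ has norm at least two, or both lie within $r$ of $z$.* The Hessian equals $D$ on at least a third of the segment between them. Taylor's formula with integral remainder gives $\beta\ge\|a-b\|^2/36$. Take $v=D(b-a)$. The map $\nabla\Gamma(x)-Dx$ takes at most $\ell+2$ values on $\mathcal Z$, and $e$ is a difference of two of them.

*Both points belong to $X$.* Take $v=0$.

*One point is within $r'$ of $z$, and the other belongs to $X$ and is farther than $r$ from $z$.* Define $e$ by replacing the first point with $z$. Then $\|v\|\le r'$, while $\beta\ge\frac12\|a-b\|_{A_W}^2\ge cr^2/\nu\ge cr'^2$.

This proves (13). By (1) and $\Lambda_W\succeq I$, we also have $\|e\|_{\Lambda_W^{-1}}^2\le C\beta$. Let $Y$ consist of the nonzero vectors of the list, normalized in this norm. Put $q=2+\ln|Y|$ and

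$$\Omega(s)=C\Big[\|s\|^2+\Big(\sum_{y\in Y}|\langle y,s\rangle|^q\Big)^{2/q}\Big].$$

For large $C$, (13) gives $\langle\nabla\Gamma(b)-\nabla\Gamma(a),s\rangle\le\beta+\Omega(s)$ for all $s$. Equivalently,

$$l_b(x)\le l_a(x)+\Omega(x-a)\qquad(a,b\in\mathcal Z,\ x\in\mathbb R^n).$$

Let $\tilde\Gamma$ be the convex envelope of $\inf_{a\in\mathcal Z}[l_a(x)+\Omega(x-a)]$. Then $l_a\le\tilde\Gamma\le l_a+\Omega(\cdot-a)$ for each $a\in\mathcal Z$. Hence $\tilde\Gamma$ and $\Gamma$ have the same values and gradients on $\mathcal Z$.

For $q\ge2$, the inequality

$$\|\xi+\zeta\|_q^2+\|\xi-\zeta\|_q^2\le2\|\xi\|_q^2+2(q-1)\|\zeta\|_q^2$$

holds [19]. Since $|Y|^{1/q}\le3$, the second differences of $\Omega$ satisfy (12). An upper bound on second differences that does not depend on $x$ is preserved by taking an infimum. It is also preserved by taking the convex envelope, since all points of a convex combination can be shifted by $\pm s$. Thus $\tilde\Gamma+\frac12\|x\|_{A_W}^2$ is the required block. □

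The last lemma of this section makes higher derivatives uninformative at finitely many points.

**Lemma 7.** *Let $F\in\mathcal F(A,B)$ with $0\prec A\preceq I\preceq B$, and let $X$ be finite. There is $f\in C^\infty\cap\mathcal F(A/2,2B)$ that coincides near each $a\in X$ with*

$$q_a(x)=F(a)+\langle\nabla F(a),x-a\rangle+\tfrac12\|x-a\|^2.$$

**Proof of Lemma 7.** Mollification preserves $\mathcal F(A,B)$ and changes the values and gradients on $X$ by arbitrarily small amounts. Restore them by adding affine functions multiplied by fixed cutoffs with disjoint supports. The result $f_1$ is smooth and violates the Hessian bounds by an arbitrarily small amount.

Take disjoint balls of radius $\rho$ about the points of $X$. Let $\vartheta$ be smooth, with values in $[0,1]$, equal to one on $(-\infty,-1]$ and zero on $[0,\infty)$. In the ball about $a$, put

$$f=f_1+\theta\,(q_a-f_1),\qquad\theta(x)=\vartheta\big(\eta\ln(\|x-a\|/\rho)\big),$$

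and put $f=f_1$ elsewhere. Write $d=\|x-a\|$. The function $q_a-f_1$ and its gradient are $O(d^2)$ and $O(d)$, while $\nabla\theta=O(\eta/d)$ and $\nabla^2\theta=O(\eta/d^2)$. Therefore $\nabla^2f=(1-\theta)\nabla^2f_1+\theta I+O(\eta)$. Take $\eta>0$ small. □

**Remark 1.** Lemma 7 shows that the exponent in the estimate of [1] for Newton's method is sharp. For $b>1$, take $F(\xi_1,\xi_2)=\frac12(\xi_1^2/b+b\xi_2^2)$, $A=\operatorname{diag}(1/b,1)$ and $B=bA$. Let $X$ contain zero and any finite initial part of a worst-case steepest descent trajectory for $F$. The resulting $f$ satisfies Condition 1 with $\kappa=4b$. Newton's method with exact line search follows that trajectory, and each step multiplies the error by $((b^2-1)/(b^2+1))^2$.

## 6. On the Lower Estimate of Complexity

The matrix $Q$ can have condition number of order $\ell^2=k\lambda$. We now show that about $n/\lambda$ blocks nevertheless share a metric in which the condition number is about $k$. The reason is that their directions of low curvature fill only about a fraction $1/\lambda$ of the space, so the vectors in the sets $Y$ have small projections onto them.

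Fix $m\ge1$. For frames $W_1,\dots,W_m$, put

$$S_j=I+\sum_{i\le j}W_iGW_i^T,\qquad\bar s=2(1+m\nu/n).$$

Let $V_j$ be the span of the eigenvectors of $S_{j-1}$ with eigenvalues at most $\bar s$. Since $\operatorname{tr}S_{j-1}\le n+m\nu$, we have $\dim V_j\ge n/2$.

For a uniformly distributed unit vector $w$ in a subspace of dimension at least $n/4$, we use the standard estimates

$$\mathbb E\,e^{\langle a,w\rangle}\le e^{2\|a\|^2/n},\qquad\mathbb P\big(|\langle a,w\rangle|>r\|a\|\big)\le2e^{-nr^2/8}. \tag{14}$$

**Lemma 8.** *Let the frames be generated column by column. Suppose that, conditionally on the past, each column of $W_j$ is uniform on the unit sphere of a subspace of $V_j$ of dimension at least $n/4$. Let $(\Phi_j,Y_j)$ be a block for $W_j$, determined before $W_{j+1}$ is begun, with $|Y_j|\le K$. Then, with probability at least $3/4$, there is a matrix $S$ with $I\preceq S\preceq\tau I$ such that*

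$$\Phi_j\in\mathcal F\big(S^{-1}/8,\ C\tau\ln\ell\cdot S^{-1}\big),\qquad j=1,\dots,m, \tag{15}$$

*where $\tau=C\nu\big(1+\lambda(m+\ln K)/n\big)$. If $\lambda=1$, one can take $\tau=C\nu$ for any $m$ and $K$.*

**Proof of Lemma 8.** It suffices to find $S$ such that, for all $j$ and all $y\in Y_j$,

$$I+W_jGW_j^T\preceq S\preceq\tau I,\qquad\|y\|_S^2\le\tau.$$

Indeed, then $A_{W_j}\succeq S^{-1}/8$, and both $\|s\|^2$ and $\langle y,s\rangle^2$ in (12) are at most $\tau\|s\|_{S^{-1}}^2$. Since $\Lambda_W\preceq5\lambda I$, we have $\|y\|^2\le5\lambda$. For $\lambda=1$, take $S=(1+\nu)I$.

In general, take $S=S_m$. The subspace $V_j$ is invariant under $S_{j-1}$ and $S_j$. The two matrices agree on $V_j^\perp$, and $S_j\preceq(\bar s+\nu)I$ on $V_j$. By induction, $\|S\|\le\bar s+\nu$.

Let $y\in Y_j$ and $y'=W_jW_j^Ty$. Then $\|y-y'\|\le1$, so $\|y\|_S^2\le2\|y'\|_S^2+2\|S\|$. We have $y'\in V_j$ and $\|W_j^Ty\|_{\Lambda^{-1}}\le1$. Hence (10) gives

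$$\|y'\|_S^2\le5\lambda\bar s+\nu+\sum_{i>j}\|W_i^Ty'\|_G^2. \tag{16}$$

For $i>j$, put $\xi=W_i^Ty'$ and condition on everything preceding $W_i$. Applying (14) column by column gives $\mathbb E\,e^{\langle a,\xi\rangle}\le e^{10\lambda\|a\|^2/n}$ for every fixed $a\in\mathbb R^\ell$. As in [20], substitute $a=\sqrt{2\theta}\,G^{1/2}\zeta$ and average over an independent standard Gaussian vector $\zeta$. For $\theta=n/(80\lambda\nu)$,

$$\mathbb E\,e^{\theta\|\xi\|_G^2}\le\det\Big(I-\frac G{2\nu}\Big)^{-1/2}\le\sqrt2,$$

because $\operatorname{tr}G\le\nu$.

Iterate this estimate over $i$ and apply Markov's inequality. The sum in (16) exceeds $(m+\ln(4mK))/\theta$ with probability at most $1/(4mK)$. A union bound over $j$ and $y$, together with $\lambda\le\nu$, completes the proof. □

**Theorem 5.** *Let $\ell\ge2$ be a power of two, $n\ge8\ell$, $m\ge1$, and*

$$\lambda=\min\{\ell,\max\{1,n/m\}\}.$$

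*Consider a deterministic method that starts at $x_0=0$ and makes fewer than $m\ell$ calls returning all derivatives. There is $f\in C^\infty$ satisfying Condition 1 with $\kappa=C\ell^2\ln^4\ell/\lambda$ for which*

$$f(\hat x)-f^*>\ell^{-Cm}(f(x_0)-f^*). \tag{17}$$

*If $n\ge\ell^C\ln(m+2)$, the same holds in expectation for randomized methods.*

**Proof of Theorem 5.** Count the output as one more query, and add dummy queries if necessary. Divide the $m\ell$ queries into $m$ consecutive stages of length $\ell$.

*Nesting of blocks.* Given blocks $\Phi_j$ for frames $W_j$, put $c_1=0$, $\rho_1=1/2$, $F_0=\frac12\|x\|^2$, and

$$c_{j+1}=c_j+\rho_jz_{W_j},\qquad\rho_{j+1}=\rho_jr'/4,$$

$$F_j(x)=F_{j-1}(x)+\Phi_j^{[\rho_j]}(x-c_j)-\tfrac12\|x-c_j\|^2. \tag{18}$$

The balls $\mathcal B_j=\{\|x-c_j\|\le2\rho_j\}$ are nested, and $F_j=F_{j-1}$ outside $\mathcal B_j$. By induction, for $\|x-c_j\|\le4\rho_j$,

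$$F_{j-1}(x)=\tfrac12\|x-c_j\|^2+\mathrm{const},\qquad F_j(x)=\Phi_j^{[\rho_j]}(x-c_j)+\mathrm{const}.$$

Thus $F=F_m$ is locally a shifted and rescaled block, up to a constant. It is convex, and it belongs to the class in (15) whenever all blocks do.

The minimum point of $F$ is $c_{m+1}$. By convexity,

$$F(x)-F^*\ge2\rho_{m+1}^2\ge\ell^{-Cm}\qquad(x\notin\mathcal B_{m+1}). \tag{19}$$

Since $F=\frac12\|x\|^2$ for $\|x\|\ge1$, convexity also gives $F(0)\le1/2$. The tangent functions at two opposite unit vectors give $F^*\ge-1/2$. Hence $F(0)-F^*\le1$.

*Deterministic methods.* At the beginning of stage $j$, the function $F_{j-1}$ is fixed. When the $t$-th query $x$ of the stage arrives, put $\bar x_t=(x-c_j)/\rho_j$. Draw $w_t$ uniformly among the unit vectors of $V_j$ orthogonal to $w_1,\dots,w_{t-1}$ and to $\bar x_1,\dots,\bar x_t$. The available subspace has dimension at least $n/2-2\ell\ge n/4$.

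Return the value and gradient of (18) with $\Phi^{(t)}$ in place of $\Phi_j$. Report the Hessian $I$ and zero derivatives of higher orders. Later columns of $W_j$ will also be orthogonal to $\bar x_t$. By Lemma 5(c), the returned value and gradient are therefore those obtained with $\Phi_{W_j}$.

At the end of the stage, take $\Phi_j$ from Lemma 6 with $X=\{\bar x_1,\dots,\bar x_\ell\}$. Then $F_j$ agrees with the values and gradients returned in this stage. Since $\langle w_\ell,\bar x_t\rangle=0$, Lemma 5(b) places these queries outside $\mathcal B_{j+1}$. Later stages do not affect them, and $\hat x\notin\mathcal B_{m+1}$.

Lemma 8 applies with $K=C\ell^2$. Either $\lambda=1$ or $\lambda m\le n$, so $\tau\le C\nu\ln\ell$. Fix an outcome satisfying (15). Then $F$ satisfies Condition 1 with condition number at most $C\nu\ln^2\ell\le Ck\ln^4\ell$.

Apply Lemma 7 to $F$, with $X$ consisting of all queries, zero and $c_{m+1}$. The resulting smooth function $f$ produces exactly the reported answers, including all higher derivatives. It has the same minimum as $F$ and the same values at $x_0$ and $\hat x$. Now (19) gives (17).

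*Randomized methods.* We use the random rotation argument of [21]. Draw each column of $W_j$ uniformly among the unit vectors of $V_j$ orthogonal to the preceding columns of that frame, independently of the method. Take $\Phi_j=\Phi_{W_j}$, so that $F\in C^\infty$ and $K=5^\ell$. The dimension assumption gives $\lambda\ln K\le2\ell^2\le n$. By Lemma 8, $F$ has the required condition number with probability at least $3/4$.

Consider an auxiliary run in which the $t$-th query of stage $j$ receives all derivatives of (18) with $\Phi^{(t)}$ in place of $\Phi_j$. In this run, $\bar x_t$ is determined by the random choices of the method and the columns preceding $w_t$. By (14), except with probability at most $2m\ell^2e^{-nr^2/8}\le1/4$, every query satisfies

$$\|\bar x_t\|\ge1\qquad\text{or}\qquad|\langle w_i,\bar x_t\rangle|\le r\ \text{ for all }i\ge t.$$

On this event, the queries of stage $j$ lie outside $\mathcal B_{j+1}$ by Lemma 5(b). By Lemma 5(c), the auxiliary run coincides with the true run on $F$.

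Both events hold with probability at least $1/2$. Hence there is a fixed admissible $F$ for which $\hat x\notin\mathcal B_{m+1}$ with probability at least $1/2$. Inequality (19) completes the proof. □

**Proof of Theorem 1 (lower bounds).** Put $L=\ln\kappa$ and $m=\lceil J\rceil$. Let $\ell$ be the largest power of two not exceeding $\max\{2,c_1T_*/L^4\}$, where $c_1\le1/8$ is a small constant. Then $8\ell\le n$ and $\ell\le\kappa$.

If $\ell=2$, the condition number in Theorem 5 is bounded by an absolute constant, and we choose $\kappa_0\ge3$ above it. Otherwise, $1+n/J\le3\max\{1,n/m\}$ gives

$$\frac{\ell^2}\lambda=\max\Big\{\ell,\ \frac{\ell^2}{\max\{1,n/m\}}\Big\}\le\frac{c_1\kappa}{L^4}.$$

For small $c_1$, the functions of Theorem 5 therefore satisfy Condition 1 with the given $\kappa$.

Suppose that a method has accuracy $\varepsilon$ with $N$ calls. Restarting it from its output $\lceil CL\rceil$ times gives accuracy $\varepsilon^{\lceil CL\rceil}$. For large $C$, this is below the factor in (17). Consequently,

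$$\lceil CL\rceil N\ge m\ell\ge cJT_*/L^4,$$

which proves (3). The restart argument also applies to expectations, and $n\ge\kappa^C\ln(J+2)$ implies the dimension assumption of Theorem 5. This proves the randomized assertion.

For (4), it remains to show $N_1\ge\lfloor n/2\rfloor$. This follows from a variant of the classical quadratic example [12]. With $d=\lfloor n/2\rfloor$, orthonormal vectors $w_1,\dots,w_d$ and $u_i=\langle w_i,x\rangle$, take

$$f(x)=\tfrac12(\|x\|^2-\|u\|^2)+\tfrac12\sum_{i<d}(u_i-u_{i+1})^2+\frac{u_d^2}{2d}-u_1.$$

This is a strongly convex quadratic, so it satisfies Condition 1. Choose $w_t$ orthogonal to the first $t$ queries and the preceding $w_i$. The value and gradient at the $t$-th query then depend only on $w_1,\dots,w_t$.

After fewer than $d$ calls from $x_0=0$, the output, counted as a query, has $u_d=0$. Writing $u_1=u_d+\sum_{i<d}(u_i-u_{i+1})$, we obtain $f(\hat x)\ge-(d-1)/2$ and $f^*=-(2d-1)/2$. The relative error exceeds $1/2>\varepsilon$. □

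## 7. Conclusions

The deterministic complexity of minimization under an unknown linear background has been determined up to powers of $\ln\kappa$, for $n\ge16$, $\kappa\ge\kappa_0$ and $\varepsilon\le1/e$. The estimate $\kappa^2J$ is sharp for Newton's method, but it is far from the best attainable standard. For $\kappa\le n$, the best second-order complexity passes from $\kappa J$ through $\sqrt{n\kappa J}$ to $\sqrt\kappa J$. Up to logarithmic factors, the rate available in the best coordinates is reached only after about $n\sqrt\kappa$ calls.

In the last two regimes, gradients suffice. Dilation along gradient differences and contraction along aggregated gradients attain the estimate, up to a factor $O(\ln\kappa)$, with $O(n^2)$ operations per step. A parameter-free choice of cycle lengths replaces $\ln(1/\varepsilon)$ by $\ln(n\kappa/\varepsilon)$.

The estimates concern exact arithmetic, and no computational experiment is reported. The exact logarithmic factors, and the randomized complexity in dimensions below $\kappa^C\ln(J+2)$, remain open.

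## References

1. Tovbis, E.; Krutikov, V.; Kazakovtsev, L. Newtonian Property of Subgradient Method with Optimization of Metric Matrix Parameter Correction. *Mathematics* **2024**, *12*, 1618.
2. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin, Germany, 1985.
3. Krutikov, V.; Tovbis, E.; Stanimirović, P.; Kazakovtsev, L. On the Convergence Rate of Quasi-Newton Methods on Strongly Convex Functions with Lipschitz Gradient. *Mathematics* **2023**, *11*, 4715.
4. Jin, Q.; Jiang, R.; Mokhtari, A. Non-asymptotic Global Convergence Rates of BFGS with Exact Line Search. *arXiv* **2024**, arXiv:2404.01267.
5. Jin, Q.; Jiang, R.; Mokhtari, A. Non-asymptotic Global Convergence Analysis of BFGS with the Armijo–Wolfe Line Search. *Adv. Neural Inf. Process. Syst.* **2024**, *37*.
6. Kunstner, F.; Portella, V.S.; Schmidt, M.; Harvey, N. Searching for Optimal Per-Coordinate Step-sizes with Multidimensional Backtracking. *Adv. Neural Inf. Process. Syst.* **2023**, *36*.
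7. Gao, W.; Chu, Y.-C.; Ye, Y.; Udell, M. Gradient Methods with Online Scaling. *arXiv* **2024**, arXiv:2411.01803.
8. Jiang, R.; Mokhtari, A. Accelerated Quasi-Newton Proximal Extragradient: Faster Rate for Smooth Convex Optimization. *arXiv* **2023**, arXiv:2306.02212.
9. Karimireddy, S.P.; Stich, S.U.; Jaggi, M. Global Linear Convergence of Newton's Method without Strong-Convexity or Lipschitz Gradients. *arXiv* **2018**, arXiv:1806.00413.
10. Carmon, Y.; Jambulapati, A.; Jiang, Q.; Jin, Y.; Lee, Y.T.; Sidford, A.; Tian, K. Acceleration with a Ball Optimization Oracle. *arXiv* **2020**, arXiv:2003.08078.
11. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
12. Nesterov, Y. *Lectures on Convex Optimization*, 2nd ed.; Springer: Cham, Switzerland, 2018.
13. Obozov, M.; Gasnikov, A. Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration. *arXiv* **2026**, arXiv:2612.37288.
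14. Arjevani, Y.; Shamir, O.; Shiff, R. Oracle Complexity of Second-Order Methods for Smooth Convex Optimization. *arXiv* **2017**, arXiv:1705.07260.
15. Garg, A.; Kothari, R.; Netrapalli, P.; Sherif, S. Near-Optimal Lower Bounds for Convex Optimization for All Orders of Smoothness. *arXiv* **2021**, arXiv:2112.01118.
16. Byrd, R.H.; Nocedal, J. A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization. *SIAM J. Numer. Anal.* **1989**, *26*, 727–739.
17. Grünbaum, B. Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes. *Pac. J. Math.* **1960**, *10*, 1257–1261.
18. Azagra, D.; Le Gruyer, E.; Mudarra, C. Explicit Formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ Extensions of 1-Jets in Hilbert and Superreflexive Spaces. *J. Funct. Anal.* **2018**, *274*, 3003–3032.
19. Ball, K.; Carlen, E.A.; Lieb, E.H. Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms. *Invent. Math.* **1994**, *115*, 463–482.
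20. Hsu, D.; Kakade, S.M.; Zhang, T. A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors. *Electron. Commun. Probab.* **2012**, *17*, no. 52.
21. Woodworth, B.; Srebro, N. Tight Complexity Bounds for Optimizing Composite Objectives. *Adv. Neural Inf. Process. Syst.* **2016**, *29*.
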